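# A Minimum Principle for Comparing Density Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ratio of two densities can be estimated by (A) fitting the densities separately, (B) logistic regression, or (C) fitting the ratio directly under the Kullback-Leibler divergence. A theorem of Kanamori, Suzuki, and Sugiyama states that, for a correctly specified exponential family, (A) is asymptotically at least as accurate as (B), and (B) is at least as accurate as (C). We give a short, self-contained proof. We first express the three asymptotic variances through the same two quadratic costs. Then we observe that (A) minimizes the costs separately, (B) minimizes their sum, and (C) evaluates their sum at the minimizer of the first. Both inequalities follow at once, and both are strict unless the true ratio takes only finitely many values. We also prove the companion result that (C) is preferable for misspecified models.

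**Keywords**

density ratio estimation, exponential family, logistic regression, asymptotic efficiency, Gauss-Markov theorem.

## 1 Introduction

Density ratios are used in covariate shift adaptation, outlier detection, and many other statistical tasks [13]. Three standard ways of estimating them are (A) dividing one maximum likelihood density estimate by another, (B) taking the odds of a logistic classifier trained to separate the two samples [11], and (C) minimizing an empirical Kullback-Leibler divergence over a model of the ratio [9, 14].

Kanamori, Suzuki, and Sugiyama [6] ranked these methods in the order (A), (B), (C) for correctly specified exponential families. Their proof computes three asymptotic covariance matrices. It compares (A) with (B) by reparametrizing and block-inverting an information matrix, and (B) with (C) by appealing to the optimality theorem of Qin [11].

Each comparison has its own literature. The first is related to results of Efron [4] and of Liang and Jordan [8] on generative and discriminative estimation. The second reappears in noise contrastive estimation, where Riou-Durand and Chopin [12] and Uehara, Matsuda, and Komaki [15] compare sandwich covariance matrices. An orthogonality argument for optimality among moment matching estimators is given in [7].

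In this paper, we obtain both comparisons from one observation. For two quadratic costs $V_p$ and $V_q$ on one affine space, the asymptotic variances in any fixed direction are

$$
\underbrace{\min V_p+\min V_q}_{\text{(A)}}\;\le\;\underbrace{\min\,(V_p+V_q)}_{\text{(B)}}\;\le\;\underbrace{(V_p+V_q)(\operatorname{argmin}V_p)}_{\text{(C)}} .
$$

No covariance matrix of an estimator is computed, and no matrix inequality or efficiency theorem is used. The argument also repairs a factor-of-two gap in the original comparison of (A) and (B), described in Section 4.

The tools are classical. Lemma 1 is the Gauss-Markov argument [1], and Lemma 2 uses the convexity method of [5, 10]. Comparing a sum of minima with the minimum of a sum is the idea behind the series-parallel inequality for electrical networks [3]. Our contribution is to reduce the three-way ranking to this form.

## 2 Density Ratio Estimation

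In this section, we fix the notation and the criterion of comparison, following [6].

### 2.1 Problem Formulation

Let $p$ and $q>0$ be densities on $\mathcal X\subset\mathbb R^d$. We observe two independent i.i.d. samples of size $n$, one from each density, and wish to estimate $r:=p/q$. We write $Pf$ and $Qf$ for the expectations of $f$ under $p$ and $q$, and $P_nf$ and $Q_nf$ for the corresponding sample averages. Functions that agree almost everywhere are identified.

### 2.2 Measure of Accuracy

The loss of an estimator $\widehat r$ is the unnormalized Kullback-Leibler divergence from $p$ to $\widehat rq$, and its accuracy is measured by the expected loss:

$$
\mathrm{UKL}(\widehat r):=P\log(r/\widehat r)-1+Q\widehat r,\qquad J(\widehat r):=\mathbb E\,[\mathrm{UKL}(\widehat r)].
$$

## 3 Exponential Models

In this section, we describe the models and the three estimators.

### 3.1 Models for Densities and Ratios

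The densities are modeled by

$$
p(x;\theta)=h(x)\exp\{\theta^\top\xi(x)-\varphi(\theta)\},\qquad\theta\in\Theta\subset\mathbb R^k,\tag{1}
$$

where $h>0$ and the functions $1,\xi_1,\dots,\xi_k$ are linearly independent. Let $L$ be their linear span. We call $\theta$ the *slope* of $\ell=\theta_0+\theta^\top\xi\in L$. The ratio model consists of the functions $e^\ell$ such that $\ell\in L$ has slope in $\Theta$.

### 3.2 Methods (A), (B), and (C)

Each method $\mathrm M\in\{\mathrm A,\mathrm B,\mathrm C\}$ selects a function $\ell_{\mathrm M}\in L$.

- **(A)** $\ell_{\mathrm A}$ is the log-ratio of the maximum likelihood fits of (1) to the two samples.
- **(B)** $\ell_{\mathrm B}$ maximizes $P_n\ell-(P_n+Q_n)\log(1+e^\ell)$ over the ratio model.
- **(C)** $\ell_{\mathrm C}$ maximizes $P_n\ell-Q_ne^\ell$ over the ratio model.

Any convention may be used when a maximizer does not exist. We denote the slope of $\ell_{\mathrm M}$ by $\widehat\theta_{\mathrm M}$. The density ratio estimator is

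$$
\widehat r_{\mathrm M}:=e^{\ell_{\mathrm M}}/Q_ne^{\ell_{\mathrm M}}.
$$

## 4 Accuracy Analysis for Correctly Specified Models

In this section, we suppose that $p=p(\cdot\,;\theta^*_{\mathrm{nu}})$ and $q=p(\cdot\,;\theta^*_{\mathrm{de}})$. Then $\log r$ belongs to $L$ and has slope $\theta^*:=\theta^*_{\mathrm{nu}}-\theta^*_{\mathrm{de}}$. The analysis in [6] assumes the usual regularity conditions without listing them. We use the following.

- **(R1)** $\theta^*_{\mathrm{nu}}$, $\theta^*_{\mathrm{de}}$, and $\theta^*$ are interior points of $\Theta$.
- **(R2)** $Q[r^2\ell^2]<\infty$ for all $\ell\in L$.
- **(R3)** For each method, the sequence $n\,\mathrm{UKL}(\widehat r_{\mathrm M})$ is uniformly integrable from some $n$ on.

Condition (R2) says exactly that the Pearson divergence and the matrix $G$ in the expansions of [6] are finite. Condition (R3) takes the place of the moment assumptions in [6, Appendices A–D], and serves only to pass from limit laws to expectations. It is the weakest condition that does so: for nonnegative variables converging in law to an integrable limit, it is equivalent to convergence of the means to the mean of the limit. Appendix G shows that the ranking of $J$ can fail without it.

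First, we introduce the minimization problem. Fix $v\in\mathbb R^k$. We call a function $s$ on $\mathcal X$ a *contrast* if integration against it extracts the slope in the direction $v$:

$$
\int s\,(\theta_0+\theta^\top\xi)\,\mathrm dx=v^\top\theta\qquad\text{for all }(\theta_0,\theta)\in\mathbb R\times\mathbb R^k.\tag{2}
$$

In particular, $\int s\,\mathrm dx=0$. For a weight function $w>0$, define the cost

$$
V_w(s):=\int\frac{s^2}{w}\,\mathrm dx .
$$

We use the weights $p$, $q$, and $m:=pq/(p+q)$. Since $1/m=1/p+1/q$, we have $V_m=V_p+V_q$. The following three lemmas lead to the main theorem (all proofs are in the Appendix).

**Lemma 1** *For $w\in\{p,q,m\}$, there is exactly one contrast $s_w$ with $s_w/w\in L$. It is the unique minimizer of $V_w$ among all contrasts.*

Next, we identify the contrasts that each method applies to the two samples.

**Lemma 2** *Under (R1) and (R2),*

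$$
v^\top(\widehat\theta_{\mathrm M}-\theta^*)=P_n[s/p]-Q_n[t/q]+o_p(n^{-1/2}),\qquad
(s,t)=\begin{cases}(s_p,s_q)&\text{for (A)},\\ (s_m,s_m)&\text{for (B)},\\ (s_p,s_p)&\text{for (C)}.\end{cases}
$$

*Hence $\sqrt n\,v^\top(\widehat\theta_{\mathrm M}-\theta^*)$ is asymptotically normal with mean zero and variance $\sigma^2_{\mathrm M}(v):=V_p(s)+V_q(t)$.*

Finally, we relate these variances to the loss. Write the covariance matrix of $\xi$ under $p$ as $F=\sum_{i=1}^kv_iv_i^\top$.

**Lemma 3** *Under (R1) and (R2), $2n\,\mathrm{UKL}(\widehat r_{\mathrm M})$ converges in law to a variable with mean*

$$
c_{\mathrm M}:=Q[(r-1)^2]+\sum_{i=1}^k\sigma_{\mathrm M}^2(v_i).
$$

*If (R3) also holds, then $2nJ(\widehat r_{\mathrm M})\to c_{\mathrm M}$.*

We can now state the main result, which contains Theorems 4 and 5 and Corollary 6 of [6].

**Theorem 4** *Under (R1) and (R2), $\sigma^2_{\mathrm A}(v)\le\sigma^2_{\mathrm B}(v)\le\sigma^2_{\mathrm C}(v)$ for every $v$, and $c_{\mathrm A}\le c_{\mathrm B}\le c_{\mathrm C}$. If (R3) also holds, then*

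$$
\lim_{n\to\infty}nJ(\widehat r_{\mathrm A})\le\lim_{n\to\infty}nJ(\widehat r_{\mathrm B})\le\lim_{n\to\infty}nJ(\widehat r_{\mathrm C}).
$$

As in [6], the comparison concerns the coefficients of $n^{-1}$. The uniqueness in Lemma 1 gives the following refinement.

**Corollary 5** *Assume (R1)–(R3). Unless $r$ takes only finitely many values, $J(\widehat r_{\mathrm A})<J(\widehat r_{\mathrm B})<J(\widehat r_{\mathrm C})$ for all sufficiently large $n$.*

Two of our constants differ from those in [6]. The term $Q[(r-1)^2]$ is twice the Pearson term printed there, which does not affect the ranking. The second difference does affect the proof. Lemma 2 of [6] takes the covariance of $\widehat\theta_{\mathrm B}$ to be $H_{11}/n$, where $H_{11}$ is a block of the inverse Fisher information of one labeled observation. Since there are $2n$ observations, the correct value is $H_{11}/(2n)$. For example, when $p=q$ the printed formulas give $c_{\mathrm B}=4k>2k=c_{\mathrm C}$, whereas all three constants equal $2k$. After this correction, the bound in [6, Appendix E] yields only $\sigma_{\mathrm A}^2\le2\sigma_{\mathrm B}^2$. Theorem 4 confirms that the stated ranking is nevertheless true.

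## 5 Accuracy Analysis for Misspecified Models

In this section, $p$ and $q$ need not belong to the model (1). Let $\overline r_{\mathrm M}$ be the function $e^{\ell_{\mathrm M}}$ obtained when $P_n,Q_n$ are replaced by $P,Q$. In place of (R1)–(R3), we assume that $\xi$ is integrable under $p$ and $q$, that the population maximizers exist and are interior, and that $Qe^{\theta^\top\xi}$ is finite near the slope of each $\log\overline r_{\mathrm M}$.

**Theorem 6**

1. *$\widehat r_{\mathrm M}$ converges pointwise in probability to $\overline r_{\mathrm M}/Q\overline r_{\mathrm M}$. For (C), this limit is $\overline r_{\mathrm C}$, the unique minimizer of $\mathrm{UKL}$ in the ratio model.*
2. *$Q[(\overline r-\overline r_{\mathrm C})^2]\ge(Q\overline r-1)^2$ for every $\overline r=e^\ell$ with $\ell\in L$.*
3. *If $q$ belongs to the model (1), then $\overline r_{\mathrm A}=\overline r_{\mathrm C}$.*
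4. *The limits of $\widehat r_{\mathrm A}$ and $\widehat r_{\mathrm B}$ can both differ from $\overline r_{\mathrm C}$.*

Thus only (C) is guaranteed to reach the best approximation in the model. Parts 2 and 3 are Theorem 10 and Corollary 11 of [6]. Their original proofs are already short, and we keep those arguments. We add Part 4 because the lower bound in Part 2 vanishes at the normalized limits in Part 1, and so cannot separate them from $\overline r_{\mathrm C}$.

## 6 Conclusions

In this paper, we derived the ranking of three density ratio estimators from one minimum principle. To first order, each method applies a contrast to each sample. The method (A) uses the best contrast for each sample separately. The methods (B) and (C), which model only the ratio, use a common contrast for both samples. The method (B) uses the best common contrast, while (C) uses the one that is best for the numerator sample alone. Under misspecification the methods can have different limits, and the limit of (C) is optimal because its population criterion is the loss itself.

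## A Proof of Lemma 1

By (R1), $e^{\epsilon\|\xi\|}$ is integrable under $p$ and $q$ for some $\epsilon>0$. Since also $m\le p$, the form $\int w\ell\ell'\,\mathrm dx$ is an inner product on the finite-dimensional space $L$. The linear functional on the right of (2) is therefore represented by a unique $f\in L$, and we set $s_w:=wf$.

For any contrast $s$, (2) gives $\int(s-s_w)f\,\mathrm dx=0$. Hence $V_w(s)=V_w(s_w)+V_w(s-s_w)$. ■

## B Proof of Lemma 2

Let $u\in L$ denote a candidate log-density or log-ratio minus the true one. In each fit, the error $\widehat u$ maximizes a concave function $\Phi_n(u)$. The table lists $\Phi_n$, its derivative $S_n(\ell)$ at $0$ in the direction $\ell$, and the weight $w$ for which its second derivative at $0$ has mean $-\int w\ell^2\,\mathrm dx$.

| Fit | $\Phi_n(u)$ | $S_n(\ell)$ | $w$ |
|---|---|---|---|
| (A), numerator | $P_nu-Pe^u$ | $P_n\ell-P\ell$ | $p$ |
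| (A), denominator | $Q_nu-Qe^u$ | $Q_n\ell-Q\ell$ | $q$ |
| (B) | $P_nu-(P_n+Q_n)\log(1+re^u)$ | $P_n[m\ell/p]-Q_n[m\ell/q]$ | $m$ |
| (C) | $P_nu-Q_n[re^u]$ | $P_n\ell-Q_n[r\ell]$ | $p$ |

The first two rows describe maximum likelihood because maximizing over the intercept of $u$ normalizes $pe^u$ or $qe^u$. The third row uses $m/p=1/(1+r)$, $m/q=r/(1+r)$, and $(p+q)r/(1+r)^2=m$.

We treat all rows together. Each $S_n(\ell)$ has mean zero and variance $O(n^{-1})$, by (R2) in the last row. The summands of the Hessian of $\Phi_n$ are continuous in $u$. Near $0$ they have an integrable envelope, by the exponential moments of $\xi$ and the identity $Q[rf]=Pf$. Taylor's formula and the law of large numbers thus give, uniformly for $z$ in bounded subsets of $L$,

$$
n\{\Phi_n(z/\sqrt n)-\Phi_n(0)\}=\sqrt n\,S_n(z)-\frac12\int wz^2\,\mathrm dx+o_p(1).
$$

The quadratic on the right is maximized at the point $z_n=O_p(1)$ satisfying $\int wz_n\ell\,\mathrm dx=\sqrt n\,S_n(\ell)$ for all $\ell\in L$. For any $\epsilon>0$, it is lower by $\epsilon^2/2$ on the sphere $\int w(z-z_n)^2\,\mathrm dx=\epsilon^2$. With probability tending to one, the concave left side therefore attains its maximum inside this sphere and nowhere else, and by (R1) all points inside are feasible. Hence $\sqrt n\,\widehat u=z_n+o_p(1)$, that is,

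$$
\int w\ell\,\widehat u\,\mathrm dx=S_n(\ell)+o_p(n^{-1/2}),\qquad\ell\in L.
$$

Now put $\ell=s_w/w$. By (2), the left side is $v^\top$ times the slope of $\widehat u$. In the four rows, $S_n(\ell)$ becomes

$$
P_n[s_p/p],\qquad Q_n[s_q/q],\qquad P_n[s_m/p]-Q_n[s_m/q],\qquad P_n[s_p/p]-Q_n[s_p/q].
$$

The difference of the first two gives the expansion for (A), and the last two give those for (B) and (C). Since contrasts integrate to zero, the independent averages $P_n[s/p]$ and $Q_n[t/q]$ are centered, with variances $V_p(s)/n$ and $V_q(t)/n$. The central limit theorem completes the proof. ■

## C Proof of Lemma 3

Put $\zeta:=\xi-P\xi$ and $\delta:=\widehat\theta_{\mathrm M}-\theta^*=O_p(n^{-1/2})$, and write $u:=\log(\widehat r_{\mathrm M}/r)=a+\delta^\top\zeta$. Since $Q_n\widehat r_{\mathrm M}=1$ and $Q[r\zeta]=0$,

$$
e^{-a}=Q_n[re^{\delta^\top\zeta}]=Q_nr+\delta^\top Q_n[r\zeta]+O_p(n^{-1})=1+Q_n[r-1]+o_p(n^{-1/2}).
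$$

By (R2), $Q_n[r-1]=O_p(n^{-1/2})$, so $a=-Q_n[r-1]+o_p(n^{-1/2})$. Next,

$$
\mathrm{UKL}(\widehat r_{\mathrm M})=P[e^u-1-u]=\tfrac12(a^2+\delta^\top F\delta)+o_p(n^{-1}).
$$

The exponential moments of $\xi$ justify both Taylor expansions. Therefore

$$
2n\,\mathrm{UKL}(\widehat r_{\mathrm M})=\big(\sqrt n\,Q_n[r-1]\big)^2+\sum_{i=1}^k\big(\sqrt n\,v_i^\top\delta\big)^2+o_p(1).
$$

By Lemma 2 and the central limit theorem, the $k+1$ quantities being squared converge jointly to centered normal variables with variances $Q[(r-1)^2]$ and $\sigma^2_{\mathrm M}(v_i)$. The limit law thus has mean $c_{\mathrm M}$, and (R3) gives convergence of the means. ■

## D Proof of Theorem 4

By Lemma 1, $s_p$ minimizes $V_p$, $s_q$ minimizes $V_q$, and $s_m$ minimizes $V_p+V_q$. Hence

$$
V_p(s_p)+V_q(s_q)\;\le\;V_p(s_m)+V_q(s_m)\;\le\;V_p(s_p)+V_q(s_p).\tag{3}
$$

By Lemma 2, this reads $\sigma^2_{\mathrm A}(v)\le\sigma^2_{\mathrm B}(v)\le\sigma^2_{\mathrm C}(v)$. Sum over $v=v_1,\dots,v_k$ and apply Lemma 3. ■

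The remaining appendices concern only the supplementary results.

## E Proof of Corollary 5

Suppose that $c_{\mathrm A}=c_{\mathrm B}$ or $c_{\mathrm B}=c_{\mathrm C}$. Then one inequality in (3) is an equality for every $v=v_i$. In either case, uniqueness in Lemma 1 gives $s_p=s_m$, so

$$
r\cdot s_p/p=s_m/m-s_p/p\in L .
$$

We have $s_p/p=v^\top F^{-1}\zeta$, and the $v_i$ form a basis. Hence $r\zeta=b+K\zeta$ for a constant vector $b$ and a constant matrix $K$. Wherever $r$ is not an eigenvalue of $K$, it follows that $\zeta=(rI-K)^{-1}b$.

Since $\log r$ is affine in $\zeta$, every value $y$ of $r$ other than these eigenvalues solves $\log y=R(y)$ for one fixed rational function $R$. The rational function $1/y-R'(y)$ is not identically zero, because $R'$ has no simple pole. By Rolle's theorem, applied between the poles of $R$, the equation has finitely many solutions. Thus $r$ takes finitely many values.

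In every other case $c_{\mathrm A}<c_{\mathrm B}<c_{\mathrm C}$, and Lemma 3 gives the claim. ■

## F Proof of Theorem 6

The population criterion of (C) is strictly concave in $\ell$ and equals $-\mathrm{UKL}(e^\ell)$ up to an additive constant. (If $P\log r=\infty$, minimization of $\mathrm{UKL}$ is understood with this constant removed.) Its unique maximizer is characterized by

$$
Q[\overline r_{\mathrm C}\,\ell]=P\ell\qquad\text{for all }\ell\in L.\tag{4}
$$

In particular, $Q\overline r_{\mathrm C}=1$.

*Part 1.* We use the convexity lemma [2, 10]: if random convex functions on an open convex subset of a Euclidean space converge pointwise in probability to a finite nonrandom function, then they converge uniformly in probability on compact subsets. Thus each empirical criterion converges uniformly on a small ball around its unique population maximizer. By concavity, the empirical maximizers lie in any such ball with probability tending to one. The same lemma, applied to $\ell\mapsto Q_ne^\ell$, shows that the normalizer converges to $Q\overline r_{\mathrm M}$.

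*Part 2.* The Cauchy-Schwarz inequality gives $Q[(\overline r-\overline r_{\mathrm C})^2]\ge(Q\overline r-Q\overline r_{\mathrm C})^2=(Q\overline r-1)^2$.

*Part 3.* If $q$ belongs to (1), then $q\overline r_{\mathrm A}$ is the population maximum likelihood fit to $p$. Its normalization and likelihood equations say that $\overline r_{\mathrm A}$ satisfies (4).

*Part 4.* Let $\mathcal X=[0,3)$, $\xi(x)=\lfloor x\rfloor$, and $\Theta=\mathbb R$. Listing step functions by their three values, take

$$
h=(1,2,1),\qquad p=(3,2,9)/14,\qquad q=(1,1,1)/3 .
$$

Then $\overline r_{\mathrm C}=\frac37\,2^\xi$ satisfies (4), so (C) has slope $\log2$. The method (A) fits binomial laws with success probabilities $5/7$ and $1/2$, so its slope is $\log(5/2)$.

For (B), stationarity says that $g:=(p+q)/(1+\overline r_{\mathrm B})$ satisfies $\int g\,\mathrm dx=\int g\xi\,\mathrm dx=1$. The first and last values of $g$ must therefore agree. If $\overline r_{\mathrm B}=c\,2^\xi$, this forces $c=6/17$, and then $\int g\,\mathrm dx=221/203\ne1$. Hence neither (A) nor (B) has slope $\log2$. Normalization does not change slopes. ■

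## G Failure without Condition (R3)

Let $p=q=h=e^{-x}$ on $(0,\infty)$, $\xi(x)=x$, and $\Theta=[-1,1/2]$. Conditions (R1) and (R2) hold. For every $n$, the event $\{P_n\xi\ge2,\ Q_n\xi\le1/2\}$ has positive probability. On this event $\widehat\theta_{\mathrm A}=3/2$ and $Q\widehat r_{\mathrm A}=\infty$. Hence $J(\widehat r_{\mathrm A})=\infty$.

On the other hand, put $\theta:=\widehat\theta_{\mathrm B}\in\Theta$ and $Z:=Q_ne^{\theta\xi}$. Then $e^{-Q_n\xi}\le Z\le Q_ne^{\xi/2}$, and

$$
\mathrm{UKL}(\widehat r_{\mathrm B})=\log Z-\theta-1+\frac1{(1-\theta)Z}\le Q_ne^{\xi/2}+2e^{Q_n\xi}.
$$

The right side has finite mean for $n\ge2$. Thus $J(\widehat r_{\mathrm B})<J(\widehat r_{\mathrm A})$ for all $n\ge2$.
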